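\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\kF}{\kappa_{\mathrm F}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title[The global optimal Ricci curvature problem]{The global optimal Ricci curvature problem for Markov chain Monte Carlo methods on finite states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Lu asked which reversible Markov chain has the largest Ricci curvature lower bound for a given target distribution. We prove that the entropic Ricci curvature of every irreducible reversible chain with jump rates at most one is bounded above by an explicit constant $K(m)$, where $m$ is the smallest target probability. Equality determines all transition rates of the rarest states. The generator of Li and Lu attains the bound whenever $m\le 1/15$. This solves their minimax problem for the Kullback--Leibler divergence, for every target on at least $15$ states. For the decay rate of the Fisher information, the same generator is optimal for all targets.
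\end{abstract}
\maketitle

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method samples a target distribution by running a chain that has the target as its equilibrium. Many chains share one target, so one may look for the fastest. When speed is measured by the spectral gap, this is a classical optimization problem \cite{BDX,FHY}.

A nonlinear measure of speed comes from optimal transport. The law of a reversible chain evolves by the gradient flow of the Kullback--Leibler (KL) divergence in a discrete transport metric \cite{CHLZ,Maas,Mielke}. The best lower bound for the Hessian of this divergence is the entropic Ricci curvature of the chain \cite{EM,Mielke}. A positive bound gives exponential decay of the KL divergence, of the Fisher information, and of the transport distance between two solutions.

Li and Lu \cite[Definition 4]{LL} formulated the resulting design question as a minimax problem. {\em Over all reversible chains with a given target, how large can the global Ricci curvature lower bound be, and which chains achieve it?} They left this problem unsolved and studied a local substitute at equilibrium. For a positive target $\pi$ on $I=\{1,\dots,n\}$, $n\geq2$, a critical point of the substitute is the generator
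\begin{equation}\label{Qstar}
Q^*_{ij}=c\,\pi_j\quad (j\ne i),\qquad c=\frac1{1-m},\qquad m=\min_{i\in I}\pi_i .
\end{equation}
Their main theorem gives $Q^*$ a convergence rate of at least $\frac12$.

In this paper, we show that $Q^*$ solves the global problem. The optimal value is expressed through
\begin{equation}\label{K}
\lambda(m)=\min_{\ell\in\mathbb R}\int_0^1\Big[(1-m)e^{-t\ell}+me^{t\ell}\Big]dt,
\qquad K(m)=\frac{1+\lambda(m)}{2(1-m)} .
\end{equation}

\begin{theorem}[Informal]
Consider all irreducible $\pi$-reversible generators whose total jump rate from each state is at most one.
\begin{itemize}
\item[(i)] None of them has entropic Ricci curvature larger than $K(m)$. A generator attaining $K(m)$ agrees with $Q^*$ in the row and column of every state of mass $m$.
\item[(ii)] If $m\le1/15$, and in particular if $n\ge15$, then $Q^*$ has curvature exactly $K(m)$.
\item[(iii)] For every $\pi$, the largest global-in-time decay exponent of the Fisher information is $2K(m)$, and $Q^*$ attains it.
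\end{itemize}
As $m\to0$, one has $K(m)=\frac12+\frac{1+o(1)}{2\log(1/m)}$.
\end{theorem}

The constant $K(m)$ is the curvature of the Metropolis--Hastings chain on two states of masses $m$ and $1-m$. Two-point curvatures were computed by Maas \cite{Maas}. The closest earlier optimality theorem is due to Frigessi, Hwang and Younes \cite{FHY}. They showed that the largest spectral gap is $c$, and that attaining it fixes the rates of the rarest state. Our result is an entropic counterpart of theirs. Their test function, the indicator of the rarest state, does not suffice here; see Remark \ref{naive}.

For the particular generator $Q^*$, Erbar and Maas \cite{EM} and Mielke \cite{Mielke} gave curvature bounds for uniform targets. M\"unch, Wirth and Zhang \cite[Example 2.13]{MWZ} proved the lower bound $c(\frac12+m)$ for all targets. The best decay exponent of the KL divergence itself under $Q^*$ was found by M\"uller-Hermes, Stilck Fran\c ca and Wolf \cite{MFW}, and we claim nothing new about that exponent. Recent sharp-order curvature estimates, such as \cite{NRT}, concern specific models. Our upper bound holds for all reversible chains. We also point out that the refined KL rate stated in \cite{LL} needs a correction; see Remark \ref{correction}.

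The rest of the paper has four sections. Section \ref{sec2} sets up the two convergence rates and their optimization problems. Section \ref{sec3} states the results, which are proved in Section \ref{sec4}. Section \ref{sec5} treats uniform targets, the Metropolis--Hastings algorithm, and a three-point target for which the upper bound is not attained. Section \ref{sec6} describes what remains open.

\section{Global convergence rate problems for finite state MCMC methods}\label{sec2}
This section fixes the class of chains, recalls the Gamma calculus for the KL divergence, and states the optimization problems.

\subsection{Reversible generators and weighted graphs}
\begin{definition}
Let $\Omega(\pi)$ be the set of symmetric matrices $\omega$ with nonnegative entries such that $\sum_j\omega_{ij}=\pi_i$ for all $i$, and such that the graph with edge set $\{(i,j):\omega_{ij}>0\}$ is connected. The generator of $\omega\in\Omega(\pi)$ is
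\[
(Qf)_i=\sum_{j\ne i}\frac{\omega_{ij}}{\pi_i}(f_j-f_i).
\]
We write $\omega^*$ for the weight matrix of \eqref{Qstar}, so that $\omega^*_{ij}=c\pi_i\pi_j$ for $i\ne j$.
\end{definition}
These are the constraints of \cite{LL}, with connectedness made explicit. Without it, the chain need not converge to $\pi$. If $p(t)$ is the law of the chain, then the density $\rho_i=p_i/\pi_i$ solves
\begin{equation}\label{flow}
\dot\rho=Q\rho .
\end{equation}
A dot always denotes differentiation along \eqref{flow}.

\subsection{Lyapunov functionals and convergence rates}
For $\rho\in(0,\infty)^n$ with $\pi$-mean $\bar\rho$, define the entropy and the Fisher information by
\[
\cH(\rho)=\sum_i\pi_i\rho_i\log\frac{\rho_i}{\bar\rho},\qquad
\cI(\rho)=\sum_{i<j}\omega_{ij}(\rho_i-\rho_j)(\log\rho_i-\log\rho_j).
\]
Both are homogeneous of degree one, and $\dot\cH=-\cI$. If $\bar\rho=1$, then $\cH(\rho)=\KL(p\|\pi)$. Put
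\[
\theta(a,b)=\frac{a-b}{\log a-\log b},\qquad
\zeta(a,b)=(\partial_1\theta+\partial_2\theta)(a,b)=\frac{\theta(a,b)^2}{ab},
\]
with $\theta(a,a)=a$. Recall that $\sqrt{ab}\le\theta(a,b)\le\frac{a+b}2$, so $\zeta\ge1$. We abbreviate $\theta_{ij}=\theta(\rho_i,\rho_j)$ and $\zeta_{ij}=\zeta(\rho_i,\rho_j)$. For $f\in\mathbb R^n$, let
\begin{align*}
\Gamma_1(\rho,f)&=\sum_{i<j}\omega_{ij}\theta_{ij}(f_i-f_j)^2,\\
\Gamma_2(\rho,f)&=\sum_{i<j}\omega_{ij}\Big[\tfrac12\dot\theta_{ij}(f_i-f_j)^2-\theta_{ij}(f_i-f_j)\big((Qf)_i-(Qf)_j\big)\Big],
\end{align*}
where $\dot\theta_{ij}=\partial_1\theta(\rho_i,\rho_j)(Q\rho)_i+\partial_2\theta(\rho_i,\rho_j)(Q\rho)_j$. These forms are the transport metric and the Hessian of the entropy \cite{EM}.

\begin{definition}[Ricci curvature and Fisher rate]
The curvature $\Ric(\omega)$ is the largest $\kappa$ such that $\Gamma_2(\rho,f)\ge\kappa\Gamma_1(\rho,f)$ for all $\rho>0$ and all $f$. The Fisher rate $\kF(\omega)$ is the largest $\kappa$ such that $-\dot\cI(\rho)\ge2\kappa\,\cI(\rho)$ for all $\rho>0$.
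\end{definition}
Thus $\kF$ is the best constant in $\cI(\rho(t))\le e^{-2\kappa t}\cI(\rho(0))$. This property is the convex entropy decay of \cite{CDP}. The next lemma is standard.

\begin{lemma}\label{basic}
We have $\Ric(\omega)\le\kF(\omega)$. If $\kF(\omega)\ge\kappa>0$, then $\cI\ge2\kappa\cH$.
\end{lemma}
\begin{proof}
Differentiating $\cI=\Gamma_1(\rho,\log\rho)$ and $\cI=-\sum_i\pi_i(Q\rho)_i\log\rho_i$ gives, respectively,
\begin{align*}
\dot\cI&=\sum_{i<j}\omega_{ij}\dot\theta_{ij}(\log\rho_i-\log\rho_j)^2-2\sum_i\pi_i\frac{(Q\rho)_i^2}{\rho_i},\\
\dot\cI&=-\sum_i\pi_i(Q\rho)_i(Q\log\rho)_i-\sum_i\pi_i\frac{(Q\rho)_i^2}{\rho_i}.
\end{align*}
Twice the second line minus the first reads $\dot\cI=-2\Gamma_2(\rho,\log\rho)$. This proves the first claim. For the second, integrate $-\dot\cI\ge-2\kappa\dot\cH$ over $[0,\infty)$. Both functionals tend to zero because the graph is connected.
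\end{proof}

For $\omega^*$ we have $Q^*f=c(\bar f-f)$. Euler's identity gives $\dot\theta_{ij}=c(\bar\rho\,\zeta_{ij}-\theta_{ij})$, and therefore
\begin{equation}\label{G2star}
\Gamma_2(\rho,f)=\frac c2\,\Gamma_1(\rho,f)+\frac c2\sum_{i<j}\omega^*_{ij}\,\bar\rho\,\zeta_{ij}(f_i-f_j)^2 .
\end{equation}

\subsection{Optimal Ricci curvature problems}
\begin{definition}
The global optimal curvature problem and the optimal Fisher rate problem are
\begin{equation}\label{problems}
\max_{\omega\in\Omega(\pi)}\Ric(\omega)\qquad\text{and}\qquad\max_{\omega\in\Omega(\pi)}\kF(\omega).
\end{equation}
\end{definition}
The first is the minimax problem of \cite[Definition 4]{LL} for the KL divergence. Both will be answered in terms of $\lambda$. Substituting $z=e^{-\ell}$ in \eqref{K} and using homogeneity gives, for $p\in(0,1)$,
\begin{equation}\label{lam2}
\lambda(p)=\min_{z>0}\theta(1,z)\Big(1-p+\frac pz\Big)
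=\min\Big\{\frac{\theta(a,b)}{ab}:\ a,b>0,\ pa+(1-p)b=1\Big\}.
\end{equation}

\begin{lemma}\label{lamlem}
Let $0<m\le\frac12$.
\begin{itemize}
\item[(i)] $\lambda(p)\ge\lambda(m)$ for $p\in[m,1-m]$, and $2\sqrt{m(1-m)}\le\lambda(m)\le1$.
\item[(ii)] $\lambda(m)\log(1/m)\to1$ as $m\to0$.
\item[(iii)] $0.61<\lambda(1/15)<0.617$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $\lambda$ is a minimum of affine functions, hence concave, and $\lambda(p)=\lambda(1-p)$. The two bounds follow from the arithmetic--geometric mean inequality and from the choice $\ell=0$.

(ii) Let $L=\log(1/m)$. The choice $\ell=L-\log L$ gives $\lambda(m)\le(1+o(1))/L$. Keeping only the first term of \eqref{K} when $\ell\le L$, and only the second when $\ell\ge L$, gives $\lambda(m)\ge(1-m)^2/L$.

(iii) The integral in \eqref{K} is convex in $\ell$ and decreasing at $\ell=0$. At $\ell=2$ its value is $(1-e^{-2})(14+e^2)/30=0.6164\ldots$, and its derivative is $(e^2-13+42e^{-2})/60\in(0,0.002)$. The minimizer thus lies in $(0,2)$, and the tangent line at $2$ gives the lower bound.
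\end{proof}

\section{Main results}\label{sec3}
The first result compares an arbitrary reversible chain with the two-point chain defined by its rarest state.

\begin{theorem}\label{upper}
For every positive target $\pi$ and every $\omega\in\Omega(\pi)$,
\[
\Ric(\omega)\le\kF(\omega)\le K(m).
\]
If $\kF(\omega)=K(m)$, then $\omega_{ij}=\omega^*_{ij}$ for all $i,j$ with $\pi_i=m$.
\end{theorem}

The next two results show that $Q^*$ attains this bound.

\begin{theorem}\label{fisher}
For every positive target $\pi$, we have $\kF(\omega^*)=K(m)$. Equivalently, $2K(m)$ is the best global-in-time decay exponent of $\KL(p(t)\|\pi)+\KL(\pi\|p(t))$ under $Q^*$.
\end{theorem}

\begin{theorem}\label{ricci}
For every positive target $\pi$,
\[
\Ric(\omega^*)\ge\frac c2\Big(1+\lambda\big(\min\{m,\tfrac1{15}\}\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{solution}
The weight $\omega^*$ solves the second problem in \eqref{problems} for every target. It solves the first whenever $m\le1/15$, and so for every target if $n\ge15$. In both cases the optimal value is $K(m)$. For all targets,
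\[
\Ric(\omega^*)\ge0.8\sup_{\omega\in\Omega(\pi)}\Ric(\omega).
\]
\end{corollary}
The corollary follows from the three theorems. Its last claim also uses $K(m)\le c$ and $\lambda(1/15)>0.6$.

\begin{remark}\label{naive}
Let $\pi_1=m$, suppose that state $1$ has jump rate one, and take $\rho=(s,1,\dots,1)$ with $s\neq 1$. Then
\[
-\frac{\dot\cI}{\cI}=1+\theta(1,1/s)+\big(1+\theta(1,s)\big)\sum_{j\ge2}\frac{\omega_{1j}^2}{m\pi_j}.
\]
By the Cauchy--Schwarz inequality, this quotient is \emph{smallest} for $\omega^*$. Two-valued densities therefore compare the chains in the wrong direction. Inserting them into $\cI\ge2\kF\cH$ does give an upper bound, but that bound is the two-point entropy decay rate rather than $K(m)$. We instead use a density adapted to $\omega$, namely a minimizer of the Fisher information with prescribed mass at state $1$.
\end{remark}

\begin{remark}\label{correction}
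Under $Q^*$ one has $p(t)=e^{-ct}p(0)+(1-e^{-ct})\pi$. This confirms the $L^1$ estimate of \cite{LL}. By convexity, it also confirms their rate $\frac12$ for all $\phi$-divergences.

The refined constant in \cite[Theorems 2 and 3(i)]{LL}, however, is not valid in general. For uniform $\pi$ it would give $\KL(p(t)\|\pi)\le e^{-2ct}\KL(p(0)\|\pi)$. If $p(0)$ is a point mass and $t>0$ is fixed, the ratio of these divergences tends to $e^{-t}$ as $n\to\infty$. The computation of the coefficients $a_{ij}$ in \cite{LL} omits the terms with $k\notin\{i,j\}$ that contain derivatives of $\theta_{ij}$. No estimate from \cite{LL} is used below.
\end{remark}

\subsection{Proofs}\label{sec4}
We start with scalar estimates at the two-point optimum. Let $m<\frac12$ and let $\ell$ be the minimizer in \eqref{K}. It is positive, because the integral is convex in $\ell$ and decreasing at $0$. Set
\begin{equation}\label{notation}
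\begin{gathered}
\eps=\frac m{1-m},\qquad s=e^\ell,\qquad z=\frac1s,\qquad u=1-z,\qquad\vartheta=\frac u\ell,\\
Z=1+\eps s,\qquad x=\frac{\eps s}Z,\qquad k=2K(m),\qquad H_0=\eps s\ell-Z\log\frac Z{1+\eps}.
\end{gathered}
\end{equation}

\begin{lemma}\label{scalar}
With the notation \eqref{notation}, the following hold.
\begin{itemize}
\item[(i)] $xu=\vartheta-z$, $\ x\ell<1$, and $k=Z(1+z)=\dfrac{1-z^2}{1-\vartheta}$.
\item[(ii)] $\eps s/k\le3/8$.
\item[(iii)] $u\ell-\dfrac{kH_0}{\eps s}\le\dfrac{u^2}3$.
\item[(iv)] $\Xi:=\dfrac{(u+z\ell)(\ell+u)}{u^2}\ge\max\{4,\ \ell+u+4z\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first-order condition $\eps\int_0^1te^{t\ell}dt=\int_0^1te^{-t\ell}dt$ reads $\eps s=(\vartheta-z)/(1-\vartheta)$. Hence $Z=u/(1-\vartheta)$ and
\[
\xi:=xu=\vartheta-z,\qquad x\ell=\xi/\vartheta<1,\qquad 1+\eps=Z(1-\xi).
\]
By \eqref{K}, $k=1+\eps+Z\vartheta=Z(1+z)$.

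For the other parts, put $y=\sqrt z$. Then
\begin{equation}\label{mean}
\vartheta=\theta(1,y)\frac{1+y}2\le T:=\frac{(1+y)^2}4,\qquad \xi\le\frac{(1-y)(1+3y)}4\le\frac13 .
\end{equation}

(ii) We have
\[
\frac{\eps s}k=\frac\xi{1-y^4}\le\frac{1+3y}{4(1+y+y^2)}\le\frac38,
\]
where the last step is $1-3y+3y^2\ge0$.

(iii) Write $H_0/(\eps s)=\ell-u\gamma$, with $\gamma=-\xi^{-1}\log(1-\xi)$. Since $\xi\le\frac13$,
\[
\gamma-1\le\frac\xi2+\frac{\xi^2}{3(1-\xi)}\le\frac{2\xi}3 .
\]
Part (i) gives $k(\ell-u)=u(1+z)\ell$. Therefore
\[
\frac1{u^2}\Big(u\ell-\frac{kH_0}{\eps s}\Big)=\frac{(1+z)(\gamma-1)}{1-\vartheta}-\frac z\vartheta
\le\frac{2(1+z)(\vartheta-z)}{3(1-\vartheta)}-\frac z\vartheta .
\]
For fixed $z$, the right side increases with $\vartheta\in(0,1)$. Replacing $\vartheta$ by $T$ bounds it by
\[
\frac{2(1+y^2)(1+3y)}{3(3+y)}-\frac{4y^2}{(1+y)^2}
=\frac13-\frac{(1-y)(1-2y+23y^2+20y^3+6y^4)}{3(3+y)(1+y)^2}\le\frac13 .
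\]

(iv) First, $\Xi=\ell+u+z(1+1/\vartheta)^2\ge\ell+u+4z$. Second, since $1+z=4T-2y$,
\[
\Xi=\Big(1+\frac z\vartheta\Big)\Big(1+\frac1\vartheta\Big)\ge1+\frac{1+z}T+\frac z{T^2}=4+\Big(1-\frac yT\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The first inequality is in Lemma \ref{basic}. If $n=2$, then $Q=qQ^*$ for some $q\in(0,1]$, and $\Gamma_2/\Gamma_1$ does not depend on $f$. Equations \eqref{G2star} and \eqref{lam2} then give $\Ric(\omega)=\kF(\omega)=qK(m)$, which proves the theorem.

Now let $n\ge3$, so that $m<\frac12$. Label any state of mass $m$ as state $1$, and assume that $\kF(\omega)\ge K(m)$. By Lemma \ref{basic},
\begin{equation}\label{assume}
-\dot\cI\ge k\,\cI\quad\text{and}\quad\cI\ge k\,\cH\qquad\text{on }(0,\infty)^n.
\end{equation}
We shall deduce that $\kF(\omega)=K(m)$ and that $\omega_{1j}=\omega^*_{1j}$ for all $j$.

Multiply $\pi$ and $\omega$ by $c$. This preserves $Q$, the mean $\bar\rho$, and \eqref{assume}. After this rescaling,
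\[
\pi_1=\eps,\qquad\sum_{j\ge2}\pi_j=1,\qquad\pi_j\ge\eps,\qquad 0<W:=\sum_{j\ge2}\omega_{1j}\le\eps .
\]
For a vector $g=(g_j)_{j\ge2}$, write $\langle g\rangle=W^{-1}\sum_{j\ge2}\omega_{1j}g_j$. For a density $(a,r)$ with $r=(r_j)_{j\ge2}$, we have
\[
\cI(a,r)=W\big\langle(a-r)\log(a/r)\big\rangle+\cI_0(r),
\]
where $\cI_0\ge0$ collects the edges that avoid state $1$.

\medskip
\noindent\textbf{Step 1: the test density.}
Let $r$ minimize $\cI(s,r)$ over positive vectors with $\sum_{j\ge2}\pi_jr_j=1$. A minimizer exists: by connectedness, $\cI(s,r)\to\infty$ when a coordinate of $r$ tends to zero. At $\rho=(s,r)$ there is a multiplier $\mu$ such that
\begin{equation}\label{EL}
\partial_j\cI=\sum_i\omega_{ij}\Big(\log\frac{\rho_j}{\rho_i}+1-\frac{\rho_i}{\rho_j}\Big)=-\mu\pi_j,\qquad j\ge2.
\end{equation}
Each bracket has the sign of $\rho_j-\rho_i$. Since $\min r\le1<s$, evaluating \eqref{EL} at a minimum of $r$ gives $\mu\ge0$. If $\max r>s$, then some maximum point of $\rho$ has a neighbor with a smaller value, contradicting \eqref{EL}. Thus $r\le s$.

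The function $t\mapsto(s-t)\log(s/t)$ is convex and strictly decreasing on $(0,s]$. Jensen's inequality and $\cI(s,r)\le\cI(s,\mathbf 1)$ therefore give $\langle r\rangle\ge1$. Define
\begin{gather*}
A=\langle\log r\rangle,\qquad\beta=\frac{\langle r\rangle-1}s\in[0,u],\qquad d=u-\beta,\\
\sigma=\frac{\cI(1,r)}{Ws},\qquad Y=uA-\sigma .
\end{gather*}
Expanding $(s-r)(\ell-\log r)$ yields
\begin{equation}\label{F}
F:=\frac{\cI(s,r)}{Ws}=d\ell-Y .
\end{equation}

\medskip
\noindent\textbf{Step 2: the derivative along the flow.}
The flux out of state $1$ is $J=W\langle s-r\rangle=Wsd$. Hence $\dot\rho_1=-J/\eps$ and $\sum_{j\ge2}\pi_j\dot\rho_j=J$. Also $\partial_1\cI=W(\ell-A+d)\ge0$. Euler's identity and \eqref{EL} give $\cI=s\,\partial_1\cI-\mu$. It follows that
\begin{equation}\label{Idot}
-\dot\cI=J\Big(\frac{\partial_1\cI}\eps+\mu\Big)=Ws\cdot\frac W\eps\cdot Zd\,(\ell-A+d-xF).
\end{equation}
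This quantity is nonnegative, and $W\le\eps$. Using \eqref{assume} and Lemma \ref{scalar}(i), we obtain
\[
\Theta F\le d(\ell-A+d),\qquad\Theta:=1+z+xd=1+\vartheta-x\beta\in(1,1+\vartheta].
\]
Substituting \eqref{F} turns this into
\begin{equation}\label{Y}
\Theta Y\ge dA+d\beta(1-x\ell)\ge dA .
\end{equation}
In Steps 3--5 we suppose that $r\ne\mathbf 1$ and derive a contradiction.

\medskip
\noindent\textbf{Step 3: upper bounds for $\sigma$.}
Since $r\neq\mathbf 1$, connectedness gives $\sigma>0$. By \eqref{Y}, $\Theta\sigma\le(\Theta u-d)A$. As $\Theta u>d$, we get $A>0$, and then $Y\ge dA/(1+\vartheta)\ge0$.

Let $E=\sum_{j\ge2}\pi_jr_j\log r_j\ge0$. Then $\cH(1,r)=E$ and $\cH(s,r)=H_0+E$. The second inequality in \eqref{assume} gives $F\ge kH_0/(\eps s)$. By \eqref{F} and Lemma \ref{scalar}(iii), $\beta\ell+Y\le u^2/3$. Setting $\delta=\beta\ell/u^2$, we have
\[
0\le\delta\le\tfrac13,\qquad Y\le u^2(\tfrac13-\delta),\qquad d=u(1-\vartheta\delta)>0 .
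\]
The lower bound on $Y$ now gives
\begin{equation}\label{sigma}
\sigma=uA-Y\le\frac{u\vartheta(1+\delta)}{1+\vartheta}A=\frac{u^2(1+\delta)}{\ell+u}A .
\end{equation}
Inserting $A\le(1+\vartheta)Y/d$, we find
\[
\sigma\le\frac{\vartheta(1+\delta)}{1-\vartheta\delta}\,Y\le u^2\vartheta\,\frac{(1+\delta)(\frac13-\delta)}{1-\delta}\le\frac{u^2\vartheta}3 .
\]

Let $M=\log\max_jr_j\geq0$. We may write $E=\sum_{j\geq 2}\pi_j(r_j\log r_j-r_j+1)$, where all terms are nonnegative and $\pi_j\ge\eps$. Moreover, \eqref{assume} at $(1,r)$ gives
\begin{equation}\label{E}
E\le Ws\sigma/k .
\end{equation}
Consequently,
\begin{equation}\label{Mupper}
e^M(M-1)+1\le\frac E\eps\le\frac{s\sigma}k\le\frac{su\,\vartheta(1-\vartheta)}{3(1+z)}\le\frac{s-1}{12}.
\end{equation}

\medskip
\noindent\textbf{Step 4: a lower bound for $\sigma$.}
Put $\chi(t)=s-t+t\log(s/t)$. Then $\chi'(t)=\ell-\log t-2$, and $\chi\le(1+e^{-2})s$. Multiplying \eqref{EL} by $r_j$ gives
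\begin{equation}\label{EL2}
\omega_{1j}\chi(r_j)=r_j\,\partial_j\cI_0+\mu\pi_jr_j .
\end{equation}
Summing over $j\ge2$ shows that $\mu=W\langle\chi(r)\rangle-\cI_0\le(1+e^{-2})\eps s$.

Next, multiply \eqref{EL2} by $\log r_j$ and sum. The derivative of $t\log t$ is at most $1+M$ on $(0,e^M]$, so
\begin{align*}
\sum_{j\ge2}r_j\log r_j\,\partial_j\cI_0
&=\cI_0+\sum_{2\le i<j}\omega_{ij}(r_i\log r_i-r_j\log r_j)\log\frac{r_i}{r_j}\\
&\le(M+2)\,\cI_0 .
\end{align*}
Thus $W\langle\chi(r)\log r\rangle\le(M+2)\cI_0+\mu E$. Since $\chi'\ge\ell-M-2$ on $(0,e^M]$, we also have
\[
\chi(r_j)\log r_j\ge\chi(1)\log r_j+(\ell-M-2)(r_j-1)\log r_j .
\]
Recall that $Ws\sigma=\cI_0+W\langle(r-1)\log r\rangle$. The last two estimates combine to give
\[
W\Big[\chi(1)A+\ell\big\langle(r-1)\log r\big\rangle\Big]\le(M+2)Ws\sigma+\mu E .
\]

Here $\chi(1)=s(u+z\ell)$. Both $t-1$ and $\log t$ are increasing, so Chebyshev's association inequality gives $\langle(r-1)\log r\rangle\ge s\beta A$. By \eqref{E} and Lemma \ref{scalar}(ii),
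\[
\mu E\le\tfrac38(1+e^{-2})Ws\sigma\le0.43\,Ws\sigma .
\]
We conclude that
\begin{equation}\label{sigma2}
(u+z\ell+u^2\delta)A\le(M+2.43)\,\sigma .
\end{equation}

\medskip
\noindent\textbf{Step 5: the contradiction.}
Combine \eqref{sigma} with \eqref{sigma2} and cancel $A>0$. Using $\delta\le\frac13$ and Lemma \ref{scalar}(iv), we obtain
\begin{equation}\label{Mlower}
M+2.43\ge\frac{\Xi+\delta(\ell+u)}{1+\delta}\ge\frac{3\Xi+\ell+u}4\ge\max\Big\{3+\frac{\ell+u}4,\ \ell+1\Big\}.
\end{equation}
In particular $M>\frac12$. The left side of \eqref{Mupper} increases with $M\geq 0$, so $(s-1)/12>1-\sqrt e/2>1/6$. Hence $s>3$ and $\ell+u>\log3+\frac23>1.76$. Returning to \eqref{Mlower}, we get $M>1$.

For $M\ge1$ we have $M-1+e^{-M}\ge e^{-1}$. Therefore \eqref{Mupper} gives $e^{M-1}<s/12$, that is,
\[
M<\ell+1-\log12<\ell-1.48 .
\]
But \eqref{Mlower} requires $M\ge\ell-1.43$. This contradiction proves that $r=\mathbf 1$.

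\medskip
\noindent\textbf{Step 6: conclusion.}
At $r=\mathbf 1$, equation \eqref{EL2} reads $\omega_{1j}\chi(1)=\mu\pi_j$. Hence $\omega_{1j}=W\pi_j$ for $j\geq2$. Moreover $A=0$, $d=u$ and $F=u\ell$, so \eqref{Idot} gives
\[
k\le2\kF(\omega)\le-\frac{\dot\cI}{\cI}=\frac W\eps\,Z(1+\vartheta-xu)=\frac W\eps\,k\le k .
\]
Thus $\kF(\omega)=K(m)$ and $W=\eps$. Undoing the rescaling gives $\omega_{1j}=cm\pi_j$ for $j\ge2$, and $\omega_{11}=0=\omega^*_{11}$.
\end{proof}

The next proof reduces to two-valued densities. A similar reduction is used for the entropy decay rate in \cite{MFW}.

\begin{proof}[Proof of Theorem \ref{fisher}]
Normalize $\bar\rho=1$ and write $\lambda=\lambda(m)$. For $\omega^*$ we have $\dot\rho=c(1-\rho)$ and
\[
\cI=c\sum_i\pi_i(\rho_i-1)\log\rho_i=c\big(\KL(p\|\pi)+\KL(\pi\|p)\big).
\]
Differentiating gives
\[
-\dot\cI-2K(m)\,\cI=c^2\sum_i\pi_ih(\rho_i),\qquad h(t)=\frac{(t-1)^2}t-\lambda(t-1)\log t .
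\]
By Theorem \ref{upper}, it suffices to show that the last sum is nonnegative.

Since $h(0+)=\infty$, the sum has a positive minimizer on $\{\bar\rho=1\}$. The second derivative $h''(t)=t^{-3}(2-\lambda t-\lambda t^2)$ is positive on an interval $(0,t_0)$ and negative on $(t_0,\infty)$. At a minimizer, strict concavity rules out two coordinates in $(t_0,\infty)$. The coordinates in $(0,t_0]$ are all equal, because $h'(\rho_i)$ does not depend on $i$.

So $\rho$ takes a value $a$ at one state, of mass $q\in[m,1-m]$, and a value $b$ elsewhere. Then
\[
\sum_i\pi_ih(\rho_i)=q(1-q)(a-b)\log\frac ab\cdot\Big(\frac{\theta(a,b)}{ab}-\lambda\Big)\ge0,
\]
by \eqref{lam2} and Lemma \ref{lamlem}(i).
\end{proof}

Theorem \ref{ricci} is proved by removing one state at a time. The induction step rests on the following inequality. We write $\theta(z)=\theta(1,z)$ and $\zeta(z)=\zeta(1,z)$. The notation \eqref{notation} is no longer in force.

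\begin{lemma}\label{jensen}
Let $0<m_0\le1/15$, $\lambda=\lambda(m_0)$ and $0<\tau<\lambda$. For $z\in(0,1]$, put
\[
U_\tau(z)=1-\lambda\theta(z)+\tau\big(\zeta(z)-1\big)\ge1-\lambda>0 .
\]
If a random variable $X\in(0,1]$ satisfies $\EE X\le\dfrac{\tau-m_0}{1-m_0}$, then $\EE\dfrac1{U_\tau(X)}\le\dfrac1{1-\tau}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lamlem}, $\lambda<0.617$. Hence $B:=\lambda/(1-\lambda)<1.62$. The function
\begin{equation}\label{eta}
\eta(z)=\frac z{\theta(z)}=\int_0^1\frac{z\,dt}{t+(1-t)z}
\end{equation}
increases from $0$ to $1$ on $(0,1]$, and $\theta=\zeta\eta$. Define $z_0\in(0,1)$ by $\lambda\eta(z_0)=\tau$. By \eqref{lam2}, $\lambda\eta(z_0)\le(1-m_0)z_0+m_0$, so
\begin{equation}\label{z0}
z_0\ge\frac{\tau-m_0}{1-m_0}.
\end{equation}
Let $g=\zeta\eta'>0$. We write $\eta_0,\eta_0',\zeta_0,g_0$ for values at $z_0$.

\medskip
\noindent\textbf{Claim:} If $z_0\le e^{-3/2}$, then for all $z\in(0,1]$,
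\begin{equation}\label{tangent}
\frac1{U_\tau(z)}\le\frac1{1-\tau}+\frac{\lambda g_0\,(z-z_0)}{(1-\tau)^2}.
\end{equation}

To prove the claim, set $G=(1-\tau)/\lambda$, $v=\zeta(z)(\eta(z)-\eta_0)$ and $w=g_0(z-z_0)$. Then $U_\tau=\lambda(G-v)$, and \eqref{tangent} is equivalent to $G(w-v)\ge vw$. Equality holds at $z_0$. Elsewhere $vw>0$, so we must show that $1/v-1/w\ge1/G$. Decompose
\begin{equation}\label{split}
\frac1v-\frac1w=\frac{1/\zeta-1/\zeta_0}{\eta-\eta_0}+\frac1{\zeta_0}\Big[\frac1{\eta-\eta_0}-\frac1{\eta_0'(z-z_0)}\Big].
\end{equation}
Both terms extend continuously through $z_0$. We check that both are nonincreasing in $z$.

With $z=e^{-\ell}$, we have $\eta=\ell/(e^\ell-1)$ and $1/\zeta=(\ell/2)^2/\sinh^2(\ell/2)$. Therefore
\[
\frac{d(1/\zeta)}{d\eta}=\frac{\coth(\ell/2)-2/\ell}{\int_0^1(1-t)e^{-t\ell}dt}.
\]
The numerator is positive and increasing in $\ell$, and the denominator is decreasing. Since $\eta$ decreases with $\ell$, the function $1/\zeta$ is concave in $\eta$. This handles the first term of \eqref{split}.

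The bracket in the second term has derivative
\[
-\frac{\eta'(z)}{(\eta-\eta_0)^2}+\frac1{\eta_0'(z-z_0)^2}.
\]
This is nonpositive, because \eqref{eta} and the Cauchy--Schwarz inequality give
\[
\Big(\frac{\eta-\eta_0}{z-z_0}\Big)^2=\Big(\int_0^1\frac{t\,dt}{(t+(1-t)z)(t+(1-t)z_0)}\Big)^2\le\eta'(z)\,\eta_0' .
\]

It remains to verify $1/v-1/w\ge1/G$ at $z=1$. Now write $z_0=e^{-\ell}$, so that $\ell\ge\frac32$. At $z=1$, the values of $v$ and $w$ are
\[
N(\ell)=1-\frac\ell{e^\ell-1},\qquad P(\ell)=\frac{(e^\ell-1)(\ell-1+e^{-\ell})}{\ell^2}.
\]
Since $G=N+1/B$, the required inequality is $P\ge N+BN^2$. At $\ell=\frac32$ we have $N<0.57$ and $P>1.118$, so the inequality holds there.

To extend it to $\ell\ge\frac32$, we compare derivatives. The series
\[
P(\ell)=\sum_{j\ge3}\frac{j-1-(-1)^j}{j!}\,\ell^{j-2}
\]
has positive coefficients, so on this range
\[
P'(\ell)\ge\frac12+\frac\ell6+\frac{\ell^2}8+\frac{\ell^3}{45}+\frac{\ell^4}{144}>1.14 .
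\]
The function $N=1+\frac\ell2-\frac\ell2\coth\frac\ell2$ is increasing, concave and less than one, and $N'(\frac32)<0.268$. Hence $(N+BN^2)'\le4.24\cdot0.268<1.14$. The claim is proved.

\medskip
If $z_0\le e^{-3/2}$, take expectations in \eqref{tangent} and use \eqref{z0}. This proves the lemma in that case.

Otherwise, let $z_1=e^{-3/2}$ and $\tau_1=\lambda\eta(z_1)<\tau$. We have $g(z_1)=P(\frac32)/(1-z_1)<1.45$, so $\lambda g(z_1)<0.9<1-m_0$. Also $U_\tau\ge U_{\tau_1}$. Applying \eqref{z0} and \eqref{tangent} to $\tau_1$ gives
\[
\EE\frac1{U_\tau(X)}\le\frac1{1-\tau_1}+\frac{\lambda g(z_1)}{(1-\tau_1)^2}\cdot\frac{\tau-\tau_1}{1-m_0}
\le\frac1{1-\tau_1}+\frac{\tau-\tau_1}{(1-\tau_1)^2}\le\frac1{1-\tau}.
\]
The last step is the convexity of $\tau\mapsto1/(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ricci}]
Fix $m_0=\min\{m,1/15\}$ and $\lambda=\lambda(m_0)$. By \eqref{G2star}, it suffices to prove
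\begin{equation}\label{goal}
\sum_{i<j}\pi_i\pi_j\big(\bar\rho\,\zeta_{ij}-\lambda\theta_{ij}\big)(f_i-f_j)^2\ge0 .
\end{equation}
We prove \eqref{goal} for all probability vectors $\pi$ with entries at least $m_0$, by induction on the number of states. For one state there is nothing to prove.

Normalize $\bar\rho=1$. Label the states so that $a=\rho_1$ is the largest value of $\rho$, and subtract a constant from $f$ so that $f_1=0$. If $\lambda a\le1$, every term of \eqref{goal} is nonnegative, since $\zeta_{ij}\ge1$ and $\theta_{ij}\le a$. So assume that $\tau:=1/a<\lambda$.

Let $q=\pi_1$, and let $\EE$ denote expectation under the probability vector $(\pi_j/(1-q))_{j\ge2}$. Its entries are at least $m_0$. Put
\[
b=\EE\rho=\frac{1-qa}{1-q}<1,\qquad\hat f=\EE f,\qquad w_j=\zeta_{1j}-\lambda\theta_{1j}.
\]
By the induction hypothesis and $\zeta\ge1$, the terms of \eqref{goal} with $i,j\ge2$ sum to at least
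\[
(1-b)\sum_{2\le i<j}\pi_i\pi_j(f_i-f_j)^2=q(1-q)(a-1)\,\EE(f-\hat f)^2 .
\]
The left side of \eqref{goal} is therefore at least
\begin{equation}\label{reduced}
q(1-q)\,\EE\big[wf^2+(a-1)(f-\hat f)^2\big].
\end{equation}

Let $X_j=\rho_j/a\in(0,1]$. Then
\[
a-1+w_j=aU_\tau(X_j)>0,\qquad\EE X=\frac{\tau-q}{1-q}\le\frac{\tau-m_0}{1-m_0}.
\]
For each $j$, minimize the quadratic in \eqref{reduced} over $f_j$, treating $\hat f$ as a constant. This bounds the expectation from below by
\[
(a-1)\hat f^2\,\EE\frac w{a-1+w}=(a-1)\hat f^2\Big(1-\EE\frac{1-\tau}{U_\tau(X)}\Big),
\]
which is nonnegative by Lemma \ref{jensen}.
\end{proof}

\section{Examples}\label{sec5}
The following examples apply the equality case of Theorem \ref{upper}.

\begin{example}[Uniform targets]
Let $\pi_i=1/n$. Every state has minimal mass, so $\omega^*$ is the unique maximizer of $\kF$. For $n\ge15$ it is also the unique maximizer of $\Ric$. In other words, among irreducible symmetric Markov kernels on $n\ge15$ states, simple random walk on the complete graph has strictly the largest entropic curvature. For $n=250$, the optimal value is $K(1/250)\approx0.651$. The lower bound $c(\frac12+m)$ of \cite{Mielke,MWZ} is approximately $0.506$.
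\end{example}

\begin{example}[Metropolis--Hastings]
With uniform proposals, the Metropolis--Hastings generator is $Q^{\mathrm{MH}}_{ij}=\frac1{n-1}\min\{1,\pi_j/\pi_i\}$ for $j\neq i$. Let $\pi_1=m$. Then $Q^{\mathrm{MH}}_{1j}=1/(n-1)$ for all $j\ge2$. This row agrees with that of $Q^*$ only if $\pi_2=\dots=\pi_n$. For every other target, $Q^{\mathrm{MH}}$ has a strictly smaller Fisher rate than $Q^*$. If also $m\le1/15$, it has strictly smaller curvature. This gives a rigorous counterpart to the numerical comparison in \cite{LL}.
\end{example}

\begin{example}[Three point state]\label{three}
Let $\pi=(\frac13,\frac13,\frac13)$, $\rho=(1.3,1.3,0.4)$ and $f=(1,-1,0)$. For $\omega^*$, formula \eqref{G2star} gives $\Gamma_2/\Gamma_1=\frac c2(1+R)$, where
\[
R=\frac{4+2\zeta(1.3,0.4)}{5.2+2\theta(1.3,0.4)}<0.93<\frac{2\sqrt2}3\le\lambda(1/3).
\]
Hence $\Ric(\omega^*)<K(1/3)=\kF(\omega^*)$. By Theorem \ref{upper}, no other weight has curvature $K(1/3)$ either. Some restriction on the target is therefore needed in the curvature part of Corollary \ref{solution}.
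\end{example}

\section{Discussions}\label{sec6}
The proof of Theorem \ref{upper} uses the rate constraint only at one rarest state. After rescaling time, it shows that every irreducible $\pi$-reversible generator, with arbitrary rates, satisfies
\[
\Ric\le\kF\le|Q_{ii}|\,K(m)\qquad\text{whenever }\pi_i=m .
\]
The equality case also bears on the sparse designs proposed in \cite{LL}. A chain in $\Omega(\pi)$ can attain $K(m)$ only if each rarest state is adjacent to every other state.

Two questions remain open. First, for $3\le n\le14$ and $m>1/15$, we determine the optimal curvature only up to the factor $0.8$. We do not claim that the threshold $1/15$ is best possible, although Example \ref{three} shows that it cannot be raised to $1/3$. Second, the minimax problem of \cite{LL} can be posed for any $\phi$-divergence, and we have treated only the KL divergence.

\end{document}
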